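# A Sharp Error Exponent and a Square-Root Barrier for Clustering-Based LQR Design on Uniformly Actuated Consensus Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control inversion, due to Xue and Chakrabortty, builds a linear quadratic regulator (LQR) for a large network from $r$ clusters of nodes. The clusters minimize a k-means objective $\xi$, which stands in for the closed-loop $\mathcal H_2$ matching error $\mathcal E$. We study how much this substitution, or any efficient method, can guarantee. We consider undirected consensus networks with identity input and LQR weighting matrices, nonzero Laplacian eigenvalues in a fixed interval $[a,b]$, and projection weights given by the consensus vector.

We prove that $\mathcal E\le C\xi^\theta$, with $C$ independent of the network size. The exponent $\theta(a,b)<1$ is explicit and tends to $\frac2\pi\arctan a$ as $b\to\infty$. We construct networks showing that $\theta$ cannot be increased. On these networks the minimizer of $\xi$ exceeds the optimal error $\mathcal E^*$ by a factor exponential in $r$. Clustering the states and the optimal inputs together gives error $C\sqrt{\mathcal E^*}$ in polynomial time. Achieving $(\mathcal E^*)^\gamma$ with $\gamma>1/(2-\theta)$ is NP-hard, even with free projection weights. Hence, unless P = NP, $1/2$ is the largest exponent achievable in polynomial time for all spectral intervals.

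**Index Terms.** Clustering, consensus networks, LQR, model matching, hardness of approximation.

## I. Introduction

The optimal regulator of a large network is usually dense, so every node must communicate with every other node. Clustering reduces this burden: nodes report to a few coordinators, which exchange only weighted averages. Xue and Chakrabortty [1] turned this idea into a design method called *control inversion*. A Riccati equation is solved on the clusters, and its solution is lifted back to the network. The clusters should minimize the $\mathcal H_2$ distance $\mathcal E$ between the resulting closed loop and the optimal one.

Since $\mathcal E$ is an implicit function of the clusters, [1] minimizes instead the clustering error $\xi$ of the closed-loop Gramian. The justification is a bound that is linear in $\xi$ to first order, with a coefficient involving the inverse of that Gramian. The optimality gap is left unquantified, and the intractability of the original problem is not proved. It is therefore unclear how far the guarantee can be improved, either by a better analysis or by a better algorithm.

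We address both possibilities for consensus networks with $B=R=I$ and $Q$ a multiple of $I$, the setting of the first numerical example in [1]. Let $Q=I$, let the nonzero Laplacian eigenvalues lie in $[a,b]$, and let the projection weights be the consensus vector. We obtain three results.

1. The dimension-free form of the bound in [1] is $\mathcal E\le C\xi^\theta$, and we find the best exponent $\theta=\theta(a,b)<1$ exactly.
2. The minimizer of $\xi$ has error at most $C(\mathcal E^*)^{\theta/2}$, where $\mathcal E^*$ is the optimal error. This exponent cannot be raised above $\theta/(2-\theta)$.
3. A different k-means problem achieves $C(\mathcal E^*)^{1/2}$, and exceeding the exponent $1/(2-\theta)$ is NP-hard.

The negative results use equal node weights and a disturbance at a single node. They concern the small-error regime: the errors in our examples are exponentially small in $r$.

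Control inversion was later applied to power systems in [2]. The hierarchical $\mathcal H_2$ design of [3] uses dynamic coordinators and clusters gain-weighted Gramians, an idea that we borrow in Section IV. Partition-dependent error bounds are also available for network model reduction [4]–[6]. To our knowledge, none of these works bounds the error of computed clusters in terms of the error of the best clusters. The k-means problem is itself NP-hard [7], but it has constant-factor approximations [8], [9]. Our hardness result shows that the model matching problem has none unless P = NP.

The exponent $\theta$ comes from analytic continuation, where power laws of this kind are well known [10]. In particular, Brown and Grabovsky [11] found an arcsine exponent for extrapolating completely monotone functions. We also use Zolotarev's rational functions [12], [13] and the interpolation of Markov functions by Blaschke products, as in [14].

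Section II formulates the problem. Section III analyzes the relaxation, and Section IV treats polynomial-time design. Section V concludes. Appendix A constructs the worst-case networks, and Appendix B contains the main proofs.

**Notation.** We write $\mathbf 1$ for the all-ones vector and $e_i$ for a coordinate vector. For constant vectors and matrices, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. For functions of time, $\langle x,y\rangle=\int_0^\infty \mathrm{tr}(x^Ty)\,dt$ and $\|x\|^2=\langle x,x\rangle$. The positive constants $C,c$ depend only on $a$, $b$ and any subscripts.

## II. Problem Formulation

Consider the consensus network

$$\dot x=-Lx+u+B_dd,\qquad L=M^{-1/2}L_{\mathcal G}M^{-1/2},\tag{1}$$

where $L_{\mathcal G}\succeq0$ is the Laplacian of a connected weighted graph on $n$ nodes and $M$ is a positive diagonal matrix of node weights. Let $\bar v$ be the positive unit vector with $L\bar v=0$.

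**Assumption 2.1.** The nonzero eigenvalues of $L$ lie in $[a,b]$, where $0<a<b$ are fixed. The LQR weights are $Q=R=I$, and $\|B_d\|_F=1$.

This assumption is in force throughout. The case $Q=qI$ reduces to it by rescaling time, which replaces $[a,b]$ by $[a/\sqrt q,b/\sqrt q]$. The stabilizing Riccati solution is

$$X=S-L,\qquad S=(L^2+I)^{1/2},$$

and the optimal closed loop is $g(s)=(sI+S)^{-1}B_d$. The spectrum of $S$ lies in $\{1\}\cup[\alpha,\beta]$, where $\alpha=\sqrt{1+a^2}$ and $\beta=\sqrt{1+b^2}$.

### A. Control Inversion

Take a partition of the nodes into $r$ nonempty clusters, and a weight vector $w$ that does not vanish identically on any cluster. Row $i$ of the projection $P\in\mathbb R^{r\times n}$ is the normalized restriction of $w$ to cluster $i$. Let $\mathcal P_r$ be the set of all such projections, and $\bar{\mathcal P}_r$ the subset with $w=\bar v$. We write $\Pi=I-P^TP$ for the orthogonal projector onto $\ker P$.

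The design of [1] applies $u=-\hat Xx$, where

$$\tilde L=PLP^T,\qquad \tilde S=(\tilde L^2+I)^{1/2},\qquad \tilde X=\tilde S-\tilde L,\qquad \hat X=P^T\tilde XP.$$

With $\hat S=L+\hat X$, the closed loop is $\hat g(s)=(sI+\hat S)^{-1}B_d$.

### B. Problem Statement

The model matching problem of [1] is to minimize

$$\mathcal E(P)=\|g-\hat g\|_{\mathcal H_2},$$

where $\mathcal E(P)=\infty$ if $\hat S$ is singular. Let $\mathcal E^*$ be its minimum over $\bar{\mathcal P}_r$, and let $\mathcal E^\circ\le\mathcal E^*$ be its infimum over $\mathcal P_r$.

From now on $x(t)=e^{-tS}B_d$ denotes the optimal impulse response, and $\Phi=\int_0^\infty xx^Tdt$ its Gramian. The relaxation (RL-1) of [1] minimizes

$$\xi(P)=\|\Pi\Phi^{1/2}\|_F=\|\Pi x\|.$$

For fixed $w$ this is a weighted k-means problem [1, Sec. IV].

**Main problem.** Find the best bound on $\mathcal E$ in terms of $\xi$ that is independent of $n$ and $r$. Determine how closely a polynomial-time design can approach $\mathcal E^*$.

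*Remark 1.* Put $E=X-\hat X$. Theorem 3.5 of [1] bounds $\|E\Phi^{1/2}\|_F$ by an expression containing a term $2\epsilon_1\epsilon_2\xi$. In our setting $\epsilon_1\ge\|\Phi^{-1/2}\|$ and $\epsilon_2\ge\|\Phi^{1/2}\|$. Since $\xi\|\Phi^{-1/2}\|\ge\sqrt{n-r}$, that bound is at least $2\sqrt{n-r}\,\|\Phi^{1/2}\|$ for every $P$.

## III. Accuracy of the Relaxation

### A. Characterization of the Matching Error

Let $p=Xx$, so that $-p$ is the optimal input, and define

$$\eta(P)=\|\Pi p\|,\qquad \zeta(P)=\|PL\Pi x\|\le b\,\xi(P).$$

Thus $\eta$ measures the part of the optimal input that the coordinators cannot broadcast. The quantity $\zeta$ measures how the unobserved part of the state drives the cluster averages.

**Lemma 3.1.** *For every $P\in\mathcal P_r$ and $0<\epsilon<1$,*

$$\mathcal E\le C\|P\bar v\|^{-2}\|E\Phi^{1/2}\|_F\ \text{ if }P\bar v\ne0,\qquad \|E\Phi^{1/2}\|_F\le(1+b)\eta+\zeta,\tag{2}$$

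$$\eta+\zeta\le C_\epsilon\,\mathcal E^{1-\epsilon},\tag{3}$$

$$\xi^2+\eta^2\le C\,\mathcal E.\tag{4}$$

On $\bar{\mathcal P}_r$ we have $\|P\bar v\|=1$. There $\mathcal E$ is equivalent to $\eta+\zeta$, up to an arbitrarily small loss in the exponent. The objective $\xi$ controls $\zeta$ directly, so the remaining question is how well it controls $\eta$.

### B. A Dimension-Free Upper Bound

Define

$$\Delta(z)=\big|(\alpha^2-z^2)(\beta^2-z^2)\big|^{1/2},\qquad \theta=\frac{\int_1^\alpha dz/\Delta(z)}{\int_0^\alpha dz/\Delta(z)}\in(0,1).\tag{5}$$

The substitution $z=\alpha\cos\varphi$ turns the integrand into the decreasing function $(\beta^2-\alpha^2\cos^2\varphi)^{-1/2}$. Hence

$$\frac2\pi\arctan a\ \le\ \theta\ \le\ \sqrt{\frac{b^2+1}{b^2-a^2}}\;\frac2\pi\arctan a.\tag{6}$$

So $\theta\to\frac2\pi\arctan a$ as $b\to\infty$, and $\theta\to0$ as $a\to0$ with $b$ fixed.

**Theorem 3.2.** *Under Assumption 2.1, every $P\in\mathcal P_r$ satisfies $\eta\le C\xi^\theta$ and $\|E\Phi^{1/2}\|_F\le C\xi^\theta$. Every $P\in\bar{\mathcal P}_r$ satisfies*

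$$\mathcal E(P)\le C\,\xi(P)^\theta.\tag{7}$$

By (4), the minimum of $\xi$ over $\bar{\mathcal P}_r$ is at most $C\sqrt{\mathcal E^*}$. This gives a bound on the optimality gap.

**Corollary 3.3.** *Every minimizer of $\xi$ over $\bar{\mathcal P}_r$ has $\mathcal E\le C(\mathcal E^*)^{\theta/2}$.*

*Remark 2.* Some restriction on $Q$ is needed. For $Q=\beta^2I-L^2\succeq I$, the Riccati solution is $\beta I-L$ and $x(t)=e^{-\beta t}B_d$. Take $M=I$, $w=\bar v$, $B_d=e_1$, and the clusters $\{1\}$ and $\{2,\dots,n\}$. Then $\xi=0$, whereas exact matching would require $\Pi Le_1=0$.

### C. Sharpness and the Optimality Gap

Call a network *basic* if it satisfies Assumption 2.1, $M=I$, $B_d=e_1$, the edge weights are rational, and $(L,B_d)$ is controllable. Basic networks meet the standing assumptions on the plant in [1].

**Theorem 3.4.** *Fix rational $0<a<b$ and an integer $\ell\ge1$. There is a sequence of basic networks and cluster counts $r\to\infty$, with $n=\Theta(r^\ell)$, and there are numbers $\rho=e^{-\Theta(r)}$, for which the following holds. Every $P\in\bar{\mathcal P}_r$ that minimizes $\xi$ over $\bar{\mathcal P}_r$ to within a factor $n$ satisfies*

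$$\xi(P)\le\rho^{1-o(1)},\qquad \mathcal E(P)\ge\rho^{\theta+o(1)},$$

*whereas*

$$\mathcal E^*\le\rho^{2-\theta-o(1)}.$$

Thus the exponent in (7) is optimal, and the exponent in Corollary 3.3 cannot exceed $\theta/(2-\theta)$. Both conclusions persist if $C$ is allowed to grow polynomially with $n$. Moreover $\mathcal E(P)/\mathcal E^*\ge e^{cr}$ for large $r$, even when the k-means problem is solved exactly.

*Example 1.* Take $Q=1000I$, as in [1], and the class of networks with algebraic connectivity at least $1$. As $b\to\infty$, the optimal exponent tends to $\frac2\pi\arctan(1000^{-1/2})\approx0.02$.

## IV. Cluster Design in Polynomial Time

In this section the data are rational. An algorithm may incur an additive error $\delta_0$, supplied as input, and must run in time polynomial in the data size and $\log(1/\delta_0)$.

### A. Clustering States and Inputs Together

The loss in Theorem 3.4 arises because $\xi$ ignores the input. We therefore cluster the rows of

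$$\Psi=\begin{bmatrix}\Phi^{1/2}&X\Phi^{1/2}\end{bmatrix},\qquad\text{for which}\qquad \|\Pi\Psi\|_F^2=\xi^2+\eta^2.$$

The reduced Riccati equation and the controller architecture stay the same. Like (RL-1), this objective uses full-order matrices.

**Theorem 4.1.** *Under Assumption 2.1, one can compute in polynomial time:*

1. *a projection $P\in\bar{\mathcal P}_r$ with $\mathcal E(P)\le C\sqrt{\mathcal E^*}$;*
2. *if $B_d^T\bar v\ne0$, a projection $P\in\mathcal P_r$ with $\mathcal E(P)\le C\|B_d^T\bar v\|^{-1/\theta}\sqrt{\mathcal E^\circ}$.*

For basic networks, the extra factor in part 2 is $n^{1/(2\theta)}$.

### B. The Square-Root Barrier

A clustering can be much better than its value of $\xi+\eta$ suggests, because the contributions to $\zeta$ can cancel. Finding such cancellations is hard.

**Theorem 4.2.** *Fix rational $0<a<b$, an integer $\ell\ge1$, and $\gamma>1/(2-\theta)$. Consider basic networks with $n=\Theta(r^\ell)$. Unless P = NP, no polynomial-time algorithm always returns a projection with*

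$$\mathcal E(P)\le n^{O(1)}(\mathcal E^*)^\gamma,$$

*even if it may use arbitrary weights and any number of clusters up to $r$. For some $c>0$, the same is true of the guarantee $\mathcal E(P)\le e^{cr}\mathcal E^*$.*

Since $\mathcal E^\circ\le\mathcal E^*$, the theorem also covers the joint design of clusters and weights. By (6), each $\gamma>1/2$ is excluded for some interval $[a,b]$. The exponent in Theorem 4.1 is therefore the best one valid for all intervals, unless P = NP.

*Remark 3.* For a fixed interval, the best polynomial-time exponent on $\bar{\mathcal P}_r$ lies between $\max\{1/2,\theta\}$ and $1/(2-\theta)$. Indeed, $x=(2S-X)p$ gives $\xi\le2\|\Pi\dot p\|+\|\Pi Xp\|$. The first term is bounded by (15) below. The second is at most $C\eta^\theta$, by Theorem 3.2 applied to $XB_d$. Hence $\xi+\eta\le C_\epsilon\mathcal E^{\theta-\epsilon}$, and the design in part 1 of Theorem 4.1 also achieves $C_\epsilon(\mathcal E^*)^{\theta-\epsilon}$. We do not close the remaining gap.

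## V. Conclusion

For uniformly actuated consensus networks with a fixed spectral interval and $w=\bar v$, the Gramian objective of [1] controls the matching error with the exact exponent (5). Adding the optimal inputs to the clustering data gives the square root of the optimal error. No larger exponent is achievable in polynomial time for all intervals unless P = NP. The exact computational exponent for each fixed interval remains open, as does the case of nonuniform actuation.

## Appendix A: Worst-Case Networks

In the constructions below $k\to\infty$ and $n=O(k^\ell)$. We write $F\lesssim G$ if $F\le k^{C_\ell}G$ for all large $k$, and $F\approx G$ if both $F\lesssim G$ and $G\lesssim F$.

### 1) Zolotarev's function

Let $I_0=\int_\alpha^\beta dz/\Delta(z)$, and let $\nu$ be the probability measure $dz/(I_0\Delta(z))$ on $[\alpha,\beta]$. Define $\sigma_1<\dots<\sigma_k$ by $\nu[\alpha,\sigma_j]=(2j-1)/(2k)$, and put

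$$Z(s)=\prod_{j=1}^k\frac{\sigma_j-s}{\sigma_j+s},\qquad U_0=\frac{\pi}{I_0}\int_0^\alpha\frac{dz}{\Delta(z)},\qquad \rho=e^{-kU_0}.$$

**Lemma A.1.** *For every $k\ge1$:*

1. *$|Z|\le2\rho$ on $[\alpha,\beta]$;*
2. *$c\rho^{1-\theta}\le Z(1)\le C\rho^{1-\theta}$;*
3. *$\prod_{i\ne j}|\sigma_i-\sigma_j|/(\sigma_i+\sigma_j)\ge\rho$ for every $j$;*
4. *the points $\alpha,\sigma_1,\dots,\sigma_k$ are at least $c/k^2$ apart.*

*Proof.* The $\sigma_j$ are Zolotarev's points. They are the values $\beta\,\mathrm{dn}((2j-1)\beta I_0/(2k))$, with modulus $(1-\alpha^2/\beta^2)^{1/2}$, in reverse order. By Zolotarev's theorem [12], $\max_{[\alpha,\beta]}|Z|^2$ is the $k$th Zolotarev number of the intervals $\pm[\alpha,\beta]$. This number is at most $4e^{-2kU_0}$ by [13, Cor. 3.2], which proves part 1.

Let $G(z,t)=\log\frac{t+z}{|t-z|}$ and $U(z)=\int G(z,t)\,d\nu(t)$. The function $U$ is continuous, $U(0)=0$, and

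$$U'(z)=\frac1{I_0}\,\mathrm{p.v.}\!\int_{\alpha^2}^{\beta^2}\frac{ds}{(s-z^2)\sqrt{(s-\alpha^2)(\beta^2-s)}}.$$

This equals $\pi/(I_0\Delta(z))$ on $(0,\alpha)$ and vanishes on $(\alpha,\beta)$. Hence $U(1)=(1-\theta)U_0$, and $U=U_0$ on $[\alpha,\beta]$.

Since $G(1,\cdot)$ is bounded and monotone on $[\alpha,\beta]$, we have $\sum_jG(1,\sigma_j)=kU(1)+O(1)$. This is part 2.

The function $G(\sigma_j,t)$ is nonnegative and decreases as $t$ moves away from $\sigma_j$. Consecutive points enclose mass $1/k$, so $\sum_{i\ne j}G(\sigma_j,\sigma_i)\le kU_0$. This is part 3.

Part 4 holds because an interval of length $h$ has mass at most $C\sqrt h$. ∎

### 2) Two extremal exponential sums

Let $m(z)=\sqrt{1-z^2}/\pi$ and

$$f(s)=s-\sqrt{s^2-1}=\int_{-1}^1\frac{m(z)}{s-z}\,dz.$$

Then $X=f(S)$, $1/f(s)=2s-f(s)$, and $|f|\le1$ off $(-1,1)$. For $\sigma\ge1$ and imaginary $s\ne0$, partial fractions give

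$$\frac{f(\sigma)}{s+\sigma}=\int_{-1}^1\frac{m(z)\,dz}{(s+z)(\sigma-z)}-\frac{f(s)}{s+\sigma}.\tag{8}$$

We use the measure $d\omega/2\pi$ on the imaginary axis, so $1/(s+z)$ has $L^2$ norm $(2|z|)^{-1/2}$. Put $D=\mathrm{diag}(f(\sigma_j))$ and $h(t)=(e^{-\sigma_jt})_{j=1}^k$.

**Lemma A.2.** *For large $k$ there are $\mu,\mu'\in\mathbb R^k$, with entries bounded by $C$ and $\mathbf 1^T\mu=\mathbf 1^T\mu'=0$, such that*

$$\|\mu^Th\|\approx\rho,\quad \|\mu^TDh\|\approx\rho^\theta,\qquad \|\mu'^Th\|\approx\rho^\theta,\quad \|\mu'^TDh\|\approx\rho.$$

*Proof.* Define $\mu$ by

$$\Gamma(z)=\frac{\rho}{Z(z)\prod_{i=1}^4(\sigma_i+z)}=\sum_{j=1}^k\frac{\mu_j}{\sigma_j-z}.$$

Part 3 of Lemma A.1 gives $|\mu_j|\le1$. Since $\Gamma=O(z^{-4})$ at infinity, $\sum_j\mu_j\sigma_j^i=0$ for $i=0,1,2$.

By part 2, $0<\Gamma\le C\rho^\theta$ on $[-1,1]$. Also $\Gamma\ge c\rho^\theta$ on $[1-1/k,1]$, because $|(\log Z)'|\le Ck$ there.

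Let $z_0\in[-1,1]$ satisfy $\int(z-z_0)m\Gamma\,dz=0$, and set

$$\mu'_j=(\sigma_j-z_0)\mu_j/f(\sigma_j).$$

Using $1/f(\sigma)=2\sigma-f(\sigma)$ and the vanishing moments, we obtain $\mathbf 1^T\mu'=-\int(z-z_0)m\Gamma\,dz=0$.

The Laplace transforms of $\mu^Th$ and $\mu'^TDh$ are $\Gamma(-s)$ and $-(s+z_0)\Gamma(-s)$. Since $|Z|=1$ on the imaginary axis, both have norms between $c\rho$ and $C\rho$.

By (8), up to terms of $L^2$ norm $O(\rho)$, the transforms of $\mu^TDh$ and $\mu'^Th$ are respectively

$$\int\frac{m\Gamma\,dz}{s+z}\qquad\text{and}\qquad-\int\frac{(z-z_0)m\Gamma\,dz}{s+z}=\frac1{s+z_0}\int\frac{(z-z_0)^2m\Gamma\,dz}{s+z}.$$

Both have norm at most $C\rho^\theta$, by Minkowski's inequality.

For the lower bounds, note that $-\mathrm{Im}\,(i\omega+z)^{-1}\ge2/5$ when $\omega\in[1,2]$ and $|z|\le1$. The positive measures $m\Gamma\,dz$ and $(z-z_0)^2m\Gamma\,dz$ have mass at least $ck^{-7/2}\rho^\theta$. Hence both norms are at least $ck^{-7/2}\rho^\theta$, which dominates the $O(\rho)$ terms. ∎

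### 3) Realization by a graph

The nodes are $1,\dots,2k+2$ together with a further set $T$. Put

$$\tau=n^{-4},\qquad v_j=(e_{2j+1}-e_{2j+2})/\sqrt2\quad(0\le j\le k),\qquad V=[v_1,\dots,v_k].$$

The construction has two parameters.

- The matrix $W\in\mathbb R^{n\times k}$ has zero rows outside $T$, zero row and column sums, and $\|W\|\le\tau^2$.
- The matrix $H$ has $n$ rows, the first two of which are zero. It satisfies $H^T\mathbf 1=0$, $H^TV=0$ and $\|H\|\le1$.

Define

$$Y=V(I-\tau^2\mathbf 1\mathbf 1^T-W^TW)^{1/2}+\tau v_0\mathbf 1^T+W,\qquad \hat H=(I-YY^T)H=H-YW^TH,$$

$$L=a\Big(I-\frac{\mathbf 1\mathbf 1^T}{n}\Big)+Y\Lambda Y^T+\tau\hat H\hat H^T,\qquad \Lambda=\mathrm{diag}\Big(\sqrt{\sigma_j^2-1}-a\Big),\qquad B_d=e_1.$$

Call a projection *admissible* if every node outside $T$ is a singleton cluster.

**Lemma A.3.** *For large $k$, $L$ is a graph Laplacian satisfying Assumption 2.1. Every projection that is not admissible has $\xi\gtrsim1$, whatever its weights. Every admissible projection satisfies*

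$$\Pi x=\frac{e^{-t}-e^{-\alpha t}}{n}\,\Pi\mathbf 1+\frac\tau{\sqrt2}\Pi Wh,\qquad \Pi p=\frac{e^{-t}-f(\alpha)e^{-\alpha t}}{n}\,\Pi\mathbf 1+\frac\tau{\sqrt2}\Pi WDh,\tag{9}$$

$$PL\Pi=-\frac anP\mathbf 1(\Pi\mathbf 1)^T+PY\Lambda(\Pi W)^T+\tau P\hat H\hat H^T\Pi.\tag{10}$$

*Proof.* We have $Y^TY=I$, and the ranges of $\mathbf 1$, $Y$ and $\hat H$ are mutually orthogonal. So the eigenvalues of $L$ are a simple $0$, the numbers $(\sigma_j^2-1)^{1/2}$, and numbers in $[a,a+\tau]$.

The matrix $L$ is within $O(\tau\sqrt k)$ of $a(I-\mathbf 1\mathbf 1^T/n)+V\Lambda V^T$, whose off-diagonal entries are at most $-a/n$. Thus $L$ is a Laplacian with all edge weights at least $a/(2n)$.

Next, $Y^Te_1=\tau\mathbf 1/\sqrt2$, and so $\hat H^Te_1=0$ because $W\mathbf 1=0$. The vector $e_1-\mathbf 1/n-YY^Te_1$ is therefore an eigenvector of $L$ with eigenvalue $a$. For any function $\varphi$, it follows that

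$$\varphi(S)e_1=\varphi(\alpha)e_1+\frac{\varphi(1)-\varphi(\alpha)}n\mathbf 1+\frac\tau{\sqrt2}Y\big(\varphi(\sigma_j)-\varphi(\alpha)\big)_{j=1}^k.\tag{11}$$

For an admissible projection, $\Pi$ is supported on $T\times T$ and $\Pi Y=\Pi W$. This gives (9) and (10).

For the remaining claim let $\psi=S^{-1}e_1$ and $\kappa_j=1/\alpha-1/\sigma_j$. By (11), $\psi$ equals $e_1/\alpha-\tau Y\kappa/\sqrt2$ plus a constant vector. The entries of $Y\kappa$ are as follows.

- On the pair $\{2j+1,2j+2\}$, $j\ge1$, they are $\pm\kappa_j/\sqrt2+O(\tau^2k^{3/2})$.
- At nodes $1$ and $2$, their modulus is between $c\tau$ and $k\tau$.
- On $T$, they are $O(\tau^2\sqrt k)$.

By part 4 of Lemma A.1, $|\psi_i-\psi_j|\ge c\tau^2$ whenever $i\notin T$ and $j\ne i$.

If such nodes $i,j$ share a cluster, then $\ker P$ contains a unit vector supported on $\{i,j\}$. The matrix with rows $(1,1)$ and $(\psi_i,\psi_j)$ has least singular value at least $c\tau^2$. Hence $\|\Pi\mathbf 1\|+\|\Pi\psi\|\ge c\tau^2$. Inequality (17) below, whose proof does not use this lemma, now gives $\xi\gtrsim1$. ∎

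**Lemma A.4.** *For rational $a,b$ and large $k$, the network above can be replaced by a basic network so that $\xi,\eta,\zeta$ change by $\lesssim\rho^3$, uniformly in $P$. The replacement is computable in polynomial time from $O(k)$-bit approximations of the entries of $L$.*

*Proof.* Round the edge weights to obtain a rational Laplacian $L_0$ with $\|L_0-L\|\le\rho^4$. Let

$$L_1=\frac{3a+b}4\Big(I-\frac{\mathbf 1\mathbf 1^T}n\Big)+\frac{b-a}8L_{\rm path},$$

where $L_{\rm path}$ is the Laplacian of the path $1,2,\dots,n$. The nonzero eigenvalues of $L_1$ lie in $[\frac{3a+b}4,\frac{a+3b}4]$. Its eigenvalues are distinct and its eigenvectors have nonzero first entries, so $(L_1,e_1)$ is controllable.

For $s\in[\rho^3,2\rho^3]$, the Laplacian $(1-s)L_0+sL_1$ satisfies Assumption 2.1. Its controllability determinant is a nonzero polynomial in $s$ of degree less than $n^2$. So one of any $n^2$ rational values of $s$ in this range gives a basic network.

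The scalar functions of $L$ that define $x(t)$ and $p(t)$ have Lipschitz constants at most $(1+t)e^{-t}$. These constants carry over to symmetric matrices in the Frobenius norm, which proves the perturbation bound. ∎

## Appendix B: Proofs

### A. Proof of Lemma 3.1

Let $x_e=e^{-t\hat S}B_d-x$ and $u_e=Ex$. Then $\|u_e\|=\|E\Phi^{1/2}\|_F$, and $\mathcal E=\|x_e\|$ when $\hat S\succ0$. Moreover,

$$u_e=\dot x_e+\hat Sx_e,\qquad x_e(0)=0,\qquad \Pi u_e=\Pi p.\tag{12}$$

The optimal trajectory satisfies

$$\dot x=-Lx-p,\qquad \dot p=-x+Lp.\tag{13}$$

Differentiate $Pu_e=Pp-\tilde XPx$ and use $\tilde S\tilde X=I-\tilde X\tilde L$. The result is

$$P\dot u_e=\tilde SPu_e+PL\Pi p+\tilde XPL\Pi x.\tag{14}$$

Note that $\tilde S\succeq I$ and $(b+\beta)^{-1}I\preceq\tilde X\preceq I$.

*1) Proof of (2).* Integrating (14) backward from $t=\infty$ gives $\|Pu_e\|\le b\eta+\zeta$. Together with $\|\Pi u_e\|=\eta$, this is the second inequality.

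Let $v$ be a unit vector, and let $v'$ be its component orthogonal to $\bar v$. Then $\|P\bar v\|\le\|Pv\|+2\|v'\|$, so

$$v^T\hat Sv\ge a\|v'\|^2+(b+\beta)^{-1}\|Pv\|^2\ge c\|P\bar v\|^2.$$

The first inequality now follows from (12).

*2) Proof of (3).* Since $\xi,\eta,\zeta\le C$, we may assume $\mathcal E\le1$ here and in step 3. The Landau–Kolmogorov inequality in $L^2(0,\infty)$ [15] states that

$$\|y^{(j)}\|\le C_N\|y\|^{1-j/N}\|y^{(N)}\|^{j/N},\qquad 0\le j\le N.$$

By Hölder's inequality, it holds for matrix-valued functions with the same constant. Since $S$ and $\hat S$ are positive definite with norms at most $C$, we have $\|x_e^{(N)}\|\le C_N$ for $N\ge1$. Thus (12) gives

$$\|u_e\|+\|\dot u_e\|\le C_N\,\mathcal E^{1-2/N},\qquad N\ge3.\tag{15}$$

Now $\eta\le\|u_e\|$, and (14) gives $\zeta\le C(\|u_e\|+\|\dot u_e\|)$. This proves (3).

*3) Proof of (4).* Evaluate the residual $I-L\hat X-\hat XL-\hat X^2$ first with the full Riccati equation and then with the reduced one. This gives

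$$SE+ES-E^2=\Pi-\Pi L\hat X-\hat XL\Pi.$$

Take the quadratic form of both sides at $x$ and integrate. Using $\hat Xx=p-u_e$ and $\Pi Lp=\Pi\dot u_e+\Pi x$, we obtain

$$\xi^2=\|u_e\|^2-2\langle Sx,u_e\rangle+2\langle\Pi x,Lu_e-\dot u_e\rangle.$$

By (12) and integration by parts, $\langle Sx,u_e\rangle=\langle(S+\hat S)Sx,x_e\rangle$, which has modulus at most $C\mathcal E$. With $N=4$ in (15), we get $\xi^2\le C\mathcal E+C\xi\sqrt{\mathcal E}$ and $\eta^2\le C\mathcal E$. This proves (4). ∎

### B. Proof of Theorem 3.2

Let $F(z)=\Pi(S-zI)^{-1}B_d$. We first show that

$$\|F(z)\|_F\le\frac{C\xi^\theta}{1-|z|},\qquad -1<z<1.\tag{16}$$

Put $Z_1(s)=Z(s)(1-s)/(1+s)$ and write

$$\frac1{s-z}=\chi_z(s)+\frac{Z_1(s)}{Z_1(z)(s-z)}.$$

The function $\chi_z$ is stable and strictly proper. Therefore $\Pi\chi_z(S)B_d$ is the integral of $\Pi x$ against the impulse response of $\chi_z$, and

$$\|\Pi\chi_z(S)B_d\|_F\le\|\chi_z\|_{\mathcal H_2}\,\xi.$$

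For $0<z<1$, the functions $\chi_z$ and $1/(s-z)$ are orthogonal on the imaginary axis, where $|Z_1|=1$. Hence

$$\|\chi_z\|_{\mathcal H_2}^2=\frac{Z_1(z)^{-2}-1}{2z}=\frac{Z(z)^{-2}-1}{2z}\cdot\frac{(1+z)^2}{(1-z)^2}+\frac2{(1-z)^2}.$$

By analyticity in $z$, this identity holds on all of $(-1,1)$. Since $Z^{-2}$ has nonnegative Taylor coefficients, the right side is at most $2Z(1)^{-2}(1-|z|)^{-2}$.

The second term in the decomposition vanishes at $s=1$. On $[\alpha,\beta]$ its modulus is at most $C\rho/(Z(1)(1-|z|))$, by part 1 of Lemma A.1. Part 2 of that lemma now gives

$$(1-|z|)\|F(z)\|_F\le C(\xi+\rho)\rho^{\theta-1}.$$

We have $\xi<1$. Choose the least $k$ with $\rho\le\xi$, or let $k\to\infty$ if $\xi=0$. This proves (16).

Setting $z=0$ in (16), and separately letting $z\to1$, yields

$$\|\Pi S^{-1}B_d\|_F+\|\Pi\bar v\|\,\|B_d^T\bar v\|\le C\xi^\theta.\tag{17}$$

By (8), the Laplace transform of $\Pi p$ on the imaginary axis is

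$$\int_{-1}^1\frac{m(z)F(z)}{s+z}\,dz-f(s)\Pi g(s).$$

Minkowski's inequality and (16) give

$$\eta\le\xi+C\xi^\theta\int_{-1}^1\frac{m(z)\,dz}{(1-|z|)\sqrt{2|z|}}\le C\xi^\theta.$$

The remaining claims follow from (2) and $\zeta\le b\xi$. ∎

### C. Proof of Theorem 3.4

Use Lemma A.3 with $H=0$ and $r=2k+4$. Let $T$ consist of three sets $T_0,T_1,T_2$, each of size $k^\ell$. An admissible projection splits $T$ into two clusters.

Assign the rows $0$, $\delta_1\mu^T$ and $\delta_2\mu'^T$ to the nodes of $T_0$, $T_1$ and $T_2$ respectively, where

$$\delta_1=\tau^3,\qquad \delta_2\|\mu'^Th\|=n^2\delta_1\|\mu^Th\|.$$

Obtain $W$ by subtracting the average of these rows on $T$. By Lemma A.2, $\delta_2\approx\rho^{1-\theta}$, so $\|W\|\le\tau^2$ for large $k$. On $\bar{\mathcal P}_r$ we have $\Pi\mathbf 1=0$.

Let $P_1$ be the admissible projection with clusters $T_0\cup T_1$ and $T_2$. Let $P_2$ be the one with clusters $T_0\cup T_2$ and $T_1$. By (9),

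$$\xi(P_1)\approx\rho,\qquad \xi(P_2)=n^2\xi(P_1).$$

For $P_2$ we have $\|\Pi W\|\lesssim\delta_2$. So (9) and (10) give

$$\eta(P_2)+\zeta(P_2)\lesssim\delta_2\rho\approx\rho^{2-\theta}.$$

Every admissible partition other than that of $P_2$ places a node $i\in T_1$ in the same cluster as a node $j\in T_0\cup T_2$. Then $e_i-e_j\in\ker P$, and (9) gives

$$\eta\ge\frac\tau2\big(\delta_1\|\mu^TDh\|-\delta_2\|\mu'^TDh\|\big)\gtrsim\rho^\theta.$$

Pass to the basic network of Lemma A.4, which changes these quantities by $\lesssim\rho^3$. A projection that minimizes $\xi$ to within a factor $n$ has $\xi\le n\,\xi(P_1)\lesssim\rho$. It is therefore admissible, and its partition is not that of $P_2$. By (3), its error is at least $\rho^{\theta+o(1)}$. By (2), $\mathcal E^*\le\mathcal E(P_2)\lesssim\rho^{2-\theta}$. ∎

### D. Proof of Theorem 4.1

Weighted k-means has a polynomial-time constant-factor approximation with centers chosen among the data points [8], [9]. Splitting a cluster does not increase $\|\Pi\Psi\|_F$, so we may always use exactly $r$ clusters.

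*1) Fixed weights.* Minimizing $\|\Pi\Psi\|_F^2$ over $\bar{\mathcal P}_r$ is a weighted k-means problem. By (4), its minimum is at most $C\mathcal E^*$. An approximate minimizer thus has $\xi+\eta\le C\sqrt{\mathcal E^*}$, and (2) proves the claim.

*2) Free weights.* For a fixed cluster, the best weights give the best rank-one approximation of its block of $\Psi$. So minimizing over $\mathcal P_r$ amounts to fitting $r$ lines through the origin to the rows $\psi_j^T$ of $\Psi$. Zero rows can be ignored. For a unit vector $v$,

$$\mathrm{dist}(\psi_j,\mathbb Rv)^2=\frac{\|\psi_j\|^2}2\left\|\frac{\psi_j\psi_j^T}{\|\psi_j\|^2}-vv^T\right\|_F^2.$$

Weighted k-means on these rank-one matrices, with centers among the data, therefore gives a constant-factor approximation. By (4), the resulting projection has $\xi+\eta\le C\sqrt{\mathcal E^\circ}$.

If $\|\Pi\bar v\|\le1/2$, return this projection and apply (2). Otherwise (17) gives

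$$1\le C\|B_d^T\bar v\|^{-1/\theta}\sqrt{\mathcal E^\circ}.$$

In that case return any element of $\bar{\mathcal P}_r$, whose error is at most $C$ by (2).

Finally, $\|\Pi\Psi\|_F$ is 1-Lipschitz in $\Psi$. Computing $\Psi$ to polynomially many bits therefore meets the additive tolerance. ∎

### E. Proof of Theorem 4.2

We reduce from Exact Cover by 3-Sets, which is NP-complete [16]. An instance is a matrix $A_0\in\{0,1\}^{3n_0\times m_0}$ with three ones in each column. The question is whether $A_0y=\mathbf 1$ has a solution $y\in\{0,1\}^{m_0}$.

*1) The network.* Let $y_0$ be the real solution of least norm. Every real solution $y$ has $\mathbf 1^Ty=n_0$ and $y_0^Ty=\|y_0\|^2$. If $y_0$ does not exist, or if $s_0=n_0-\|y_0\|^2$ is negative, the answer is no.

Otherwise take $k\ge\max\{6n_0+4,m_0+4\}$, sufficiently large and linear in $n_0+m_0$. Let $|T|=k^\ell$ and $r=2k+4$. Distinguish four nodes $t_1,\dots,t_4$ of $T$, and $m_0$ further nodes of $T$ called *set nodes*.

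Define $\phi\in\mathbb R^n$ to equal $(1,0,1+s_0,-s_0)$ on $t_1,\dots,t_4$, to equal $y_0$ on the set nodes, and to vanish elsewhere. Define the matrix $K$ by

$$Kz=(z_{t_1},\,z_{t_2},\,A_0z_{\rm set}),\qquad\text{so that}\qquad K\phi=(1,0,\mathbf 1).$$

Let $\Pi_T$ be the orthogonal projector onto the zero-sum vectors supported on $T$. Let $H_0$ have $3n_0+2$ columns with disjoint supports. Each column equals $1/2$ on one pair $\{2j+1,2j+2\}$ with $j\ge1$, equals $-1/2$ on another such pair, and vanishes elsewhere. Apply Lemma A.3 with

$$\delta=\rho^{1-\theta},\qquad W=\delta\,\Pi_T\phi\,\mu'^T,\qquad H=k^{-1}(H_0+\Pi_TK^T).$$

Since $\|\phi\|\le Ck$ and $\|K\|\le C\sqrt k$, these parameters are allowed for large $k$.

The entries of $L$ are obtained from elliptic integrals, Jacobi functions and elementary functions by arithmetic and one well-conditioned matrix square root. In particular, $z_0$ solves the linear equation $\mathbf 1^T\mu'=0$, whose leading coefficient has modulus $\gtrsim\rho^\theta$. So the entries can be computed to $O(k)$ bits in polynomial time.

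The reduction outputs the basic network of Lemma A.4. Below, Lemma 3.1 is applied to that network. The changes of order $\rho^3$ in $\xi,\eta,\zeta$ are absorbed by the estimates.

*2) An exact cover gives a small error.* Let $y$ be a binary solution. Take $w=\bar v$ and the admissible partition in which one cluster consists of $t_1$, $t_3$ and the support of $y$.

This cluster has $n_0+2$ nodes, and the sum of $\phi$ over it is $2+s_0+\|y_0\|^2=n_0+2$. The sum over the rest of $T$ is zero. Hence $(I-\Pi)\phi$ is the indicator of the first cluster, and $K\Pi\phi=0$.

Since $\Pi\Pi_T=\Pi$, equation (9) gives

$$\Pi x=\frac{\tau\delta}{\sqrt2}(\mu'^Th)\,\Pi\phi,\qquad \xi\lesssim\rho,\qquad \eta\lesssim\rho^{2-\theta}.$$

In particular $H^T\Pi x=0$. Since $\|\hat H-H\|\le\|W\|\lesssim\delta$, equation (10) gives $\zeta\lesssim\delta\xi\lesssim\rho^{2-\theta}$. By (2),

$$\mathcal E^*\lesssim\rho^{2-\theta}.\tag{18}$$

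*3) A small error gives an exact cover.* Fix $0<\epsilon<1-\theta$. Suppose that $P$ has at most $r$ clusters, arbitrary weights, and $\mathcal E(P)\le\rho^{1+\epsilon}$.

By (4) and Lemma A.3, $P$ is admissible, so it splits $T$ into at most two clusters. By (3), $\eta+\zeta\le\rho^{1+\epsilon/2}$ for large $k$. The formula for $\Pi p$ in (9) then gives

$$\|\Pi\Pi_T-\Pi\|\le\|\Pi\mathbf 1\|\lesssim\eta+\delta\rho\lesssim\rho^{1+\epsilon/2}.\tag{19}$$

Consequently $\Pi x$ differs from $\frac{\tau\delta}{\sqrt2}(\mu'^Th)\Pi\phi$ by $\lesssim\rho^{1+\epsilon/2}$, and $\xi\lesssim\rho$.

The columns of $H_0$ are orthonormal and lie in the range of $P^T$. Hence $\|H_0^TL\Pi x\|\le\zeta$. By (10) and (19),

$$\|H_0^TL\Pi-\tau k^{-2}K\Pi\|\lesssim\delta.$$

Combining these estimates with $\delta\|\mu'^Th\|\approx\rho$, we find

$$\|K\Pi\phi\|\lesssim\rho^{\epsilon/2}.$$

Let $z=(I-\Pi)\phi$. On each cluster, both $z$ and $(I-\Pi)\mathbf 1$ are multiples of the weight vector. By (19), $z$ is therefore constant on each cluster, up to an error exponentially small in $k$. Also $Kz=(1,0,\mathbf 1)$ up to such an error.

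It follows that $t_1$ and $t_2$ lie in different clusters, and that $z$ is exponentially close to the indicator of the cluster containing $t_1$. Let $y$ be the restriction of this indicator to the set nodes. The integer vector $A_0y-\mathbf 1$ has norm less than $1$, so $y$ is an exact cover.

*4) Conclusion.* Choose $\epsilon$ so small that also $\gamma(2-\theta)>1+\epsilon$, and run the supposed algorithm with additive tolerance at most $\rho^2$. If an exact cover exists, (18) shows that the output has error at most $\rho^{1+\epsilon}$ for large $k$. By step 3, the cover can be read from the clusters and checked. This decides the instance in polynomial time.

The same argument applies to the guarantee $e^{cr}\mathcal E^*$ whenever $2c<(1-\theta-\epsilon)U_0$. ∎
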